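# RANDOMIZED LOCAL MINIMIZATION OF LIPSCHITZ FUNCTIONS IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A point is a $(\delta,\sigma)$-local minimizer of a function with known Lipschitz constant $K$ if no feasible point within distance $\delta$ has a value lower by more than $\sigma K\delta$. We ask how many function evaluations are needed to find such a point in a compact subset of $\mathbb R^n$ of diameter $D$, when $n\ge2$ and $\sigma$ are fixed and $L=\lceil\log_2(D/\delta)\rceil$ is large. We give a deterministic algorithm using $O(L^{(n+1)/2})$ evaluations, and an always correct randomized algorithm using $O(L^{(n+7)/4})$ on average. Conversely, if the set is a ball and $\sigma\le1/100$, every randomized algorithm needs $\Omega(L^{3/2}/(\log L)^6)$ evaluations, and at least $L^{(n+3)/4-o(1)}$, even if it is given derivatives. In this setting the optimal exponent of $L$ is therefore $3/2$ in the plane and $n/4+O(1)$ in general.

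## 1. INTRODUCTION

Let $X$ be a compact subset of $\mathbb R^n$ of diameter $D$, and let $f:X\to\mathbb R$ have a known Lipschitz constant $K$. No differentiability, convexity or semi-smoothness is assumed. Mayne and Polak [1] showed that such a function can be minimized by outer approximation. Because global minimization is so expensive, they proposed to look instead for a point which is optimal in its own $\delta$-neighbourhood. They proved convergence, but did not determine how much can be saved in this way. To make the question precise, call $x\in X$ a *$(\delta,\sigma)$-local minimizer* if

$$f(y)\ge f(x)-\sigma K\delta\quad\text{for all }y\in X\text{ with }|y-x|\le\delta. \tag{1.1}$$

Here $|\cdot|$ is the Euclidean norm. We fix $n\ge2$ and $\sigma\in(0,1]$, and let $L\triangleq\lceil\log_2(D/\delta)\rceil$ grow.

Global minimization to the same accuracy takes of the order of $(D/\delta)^n$ evaluations on a ball [2]. Repeated search of the $\delta$-neighbourhood achieves (1.1) with $O(D/\delta)$ evaluations. The standard bounds for Goldstein's weaker stationarity condition [3] are also proportional to $1/\delta$, for both randomized [4] and deterministic [5] algorithms. Exponential dependence on $n$ cannot be avoided for (1.1) [6]. For fixed $n$, however, the only earlier lower bound known to us which grows as $\delta\to0$ is of order $\log(1/\delta)$ [7].

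We show that the true cost is a power of $L$, and that this power grows linearly with $n$ even when the algorithm may randomize. Let $X$ be a ball and $\sigma\le1/100$. Let $N^*$ be the least number of evaluations with which some randomized algorithm achieves (1.1) with probability at least $1/2$ for every $f$. For all large $L$,

$$\frac{L^{3/2}}{C(\log L)^6}\le N^*\le CL^{3/2}\qquad(n=2), \tag{1.2}$$

$$L^{(n+3)/4-o(1)}\le N^*\le CL^{(n+7)/4}\qquad(n\ge2), \tag{1.3}$$

where $C$ depends only on $n$ and $\sigma$. The upper bounds hold for every compact $X$ and use function values only. The lower bounds hold even if an evaluation returns all the information determined by $f$ on arbitrarily small neighbourhoods of the point. In particular, no algorithm can guarantee a radius $\delta$ which decreases geometrically with the number of evaluations.

Several tools come from earlier work. Traps whose admissible slope grows slowly as they shrink were introduced for smooth functions by Bubeck and Mikulincer [8] and refined by Hollender and Zampetakis [9]. Our conical penalties are those of Ekeland [10]. Random sampling before a local search is due to Aldous [11], and lower bounds by resampling the tail of a random path to Aaronson [12]. Paths which are unpredictable at every scale appear in [13] and [8]. The closest work on randomized algorithms is that of Ou, Paudice and Wang [14] for smooth functions. They follow sampling by a search of a component of low points, and use nested hidden paths and the symmetry argument of our Proposition 4. The additional ingredients here are a penalty which confines the search to a needle-shaped region, the nesting of a search problem through almost $L$ scales, and the chains of ramps in Section 5.

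Section 2 introduces traps and gives the deterministic algorithm used in (1.2). Section 3 gives the randomized algorithm. Section 4 reduces lower bounds to the construction of certain random mazes, and Section 5 constructs them.

## 2. A TRAPPING ALGORITHM

We assume throughout that $K=1$ and $L\ge2$, and write $q\triangleq n-1$. The letter $C$ denotes constants independent of $f$, $X$ and $\delta$. Only evaluations of $f$ are counted.

In this section and the next, $s\triangleq\sigma/4$ and $\tau\triangleq s/(3L)$. We work with functions

$$F(y)=f(y)+s|y-c|+\sum_i t_i|y-x_i|+\text{const},\qquad t_i\ge0, \tag{2.1}$$

having a *centre* $c\in\mathbb R^n$ and a *weight* $\sum t_i\le s$. Then $F-f$ has Lipschitz constant $\sigma/2$, and $F$ has Lipschitz constant $2$.

A *trap* is a triple $(T,F,x)$, with $x\in T\subset X$, such that $F(y)\ge F(x)$ whenever $y\in X\setminus T$ is within $\delta$ of a point of $T$. Its *gap* is $F(x)-\inf_TF$. A trap remains a trap if we

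(i) move $x$ to a point $y\in T$ with $F(y)\le F(x)$;

(ii) add to $F$ a non-negative function vanishing at $x$; or

(iii) shrink $T$ to a set $T'\ni x$ such that $F\ge F(x)$ at all points of $T\setminus T'$ within $\delta$ of a point of $T'$.

For $0<a\le|x-c|$ and $t\ge0$, let $c'$ be the point of the segment $[c,x]$ at distance $a$ from $x$, and define

$$\pi_{a,t}(y)\triangleq t|y-x|+s\big(|y-c'|+|c'-c|-|y-c|\big). \tag{2.2}$$

This function is allowed in (ii). Adding it moves the centre to $c'$ and increases the weight by $t$. Moving the centre costs no weight, but it penalizes sideways motion.

**Proposition 1**

Let $|x-c|\ge2a$, and let $d(y)$ be the distance from $y$ to the line through $c$ and $x$. Then

$$\pi_{a,t}(y)\ge t|y-x|+\frac{s\,a\,d(y)^2}{2(|y-x|+2a)^2}. \tag{2.3}$$

*Proof*

Let $e$ be the unit vector from $c$ towards $x$, let $v=y-c'$, and let $\vartheta$ be the angle between $v$ and $e$. The bracket in (2.2) is $|v|+b-|v+be|$ with $b=|c'-c|\ge a$. It is non-decreasing in $b$, and at $b=a$ it equals

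$$\frac{2a|v|(1-\cos\vartheta)}{|v|+a+|v+ae|}\ge\frac{a|v|^2\sin^2\vartheta}{2(|v|+a)^2}.$$

Finally, $|v|\sin\vartheta=d(y)$ and $|v|\le|y-x|+a$. □

**Proposition 2**

From a trap with gap $g$, a point satisfying (1.1) can be found with at most $C(1+g/\delta)$ evaluations.

*Proof*

Evaluate $f$ on a $(\sigma\delta/8)$-net of $\{y\in T:|y-x|\le\delta\}$ having at most $C$ points. If $F\le F(x)-\sigma\delta/4$ at one of them, move there and repeat. There are at most $4g/(\sigma\delta)$ moves. At the end, $F(y)\ge F(x)-\sigma\delta/2$ for all $y\in X$ within $\delta$ of $x$, which implies (1.1). □

We can now state the deterministic algorithm.

**Algorithm 1**

Data: $x\in X$; $c$ with $|x-c|=D/4$.

Step 0: Set $T=X$, $F=f+s|\cdot-c|$, $\rho=D$.

Step 1: If $\tau\rho<\delta$, finish by Proposition 2. Otherwise add $\pi_{\rho/4,0}$ to $F$.

Step 2: Set $\pi=\pi_{\rho/8,\tau}$ and $\Sigma=\{y\in T:\rho<|y-x|\le\rho+\delta\}$. Evaluate $f$ on a smallest set $Y\subset\Sigma$ such that each $y\in\Sigma$ is within $\pi(y)/2$ of $Y$.

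Step 3: If $F(y)<F(x)$ for some $y\in Y$, set $x=y$ and go to Step 1.

Step 4: Add $\pi$ to $F$, replace $T$ by $\{y\in T:|y-x|\le\rho\}$, halve $\rho$, and go to Step 1. □

**Theorem 1**

Algorithm 1 finds a point satisfying (1.1) with at most $CL^{(n+1)/2}$ evaluations.

*Proof*

Step 4 is reached at most $L$ times, so the weight never exceeds $s$. When it is reached, $F+\pi\ge F(x)$ on $\Sigma$, because $F\ge F(x)$ on $Y$. Hence $(T,F,x)$ is always a trap. On each entry to Step 1 we have $|x-c|\ge\rho/4$ and $\operatorname{diam}T\le4\rho$.

In a move of Step 3, $|x-c|=\rho/4$ and $|y-c|\ge3\rho/4$. The function $f+\sum t_i|\cdot-x_i|$ therefore decreases by at least $s\rho/2$. This function does not change while $\rho$ is fixed, so there are at most $16/s$ moves for each $\rho$.

By (2.3), $\pi(y)\ge\tau\rho+s\,d(y)^2/(81\rho)$ on $\Sigma$. Divide $\Sigma$ according to the least $\vartheta\in\{\sqrt\tau,2\sqrt\tau,4\sqrt\tau,\dots\}$ for which $d(y)\le\vartheta\rho$. On the part indexed by $\vartheta$ we have $\pi\ge\vartheta^2\rho/C$. This part lies within $\delta\le\vartheta^2\rho$ of two spherical caps of radius $C\vartheta\rho$, so $C\vartheta^{-q}$ points suffice for it. Summing gives $|Y|\le C\tau^{-q/2}$.

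The final gap is at most $8\delta/\tau$. The total cost is thus at most $CL\tau^{-q/2}+C/\tau$. □

## 3. SAMPLING AT RANDOM

The next algorithm reduces the gap instead of the diameter. After random sampling, few points are lower than the best sample. A recursive call at a smaller scale supplies a point well below that sample, and from there the remaining low points can be explored cheaply.

Define

$$a_i\triangleq4^{-i}D,\qquad \mu_i\triangleq\tau a_i/4,\qquad k\triangleq\lceil\sqrt L\,\rceil,\qquad M\triangleq\lceil L^{(n+1)/4}\rceil.$$

Let $J$ be the largest $i\ge0$ with $\mu_i>20\sqrt n\,\delta$, or $-1$ if there is none. Then $J\le L/2$.

**Algorithm 2**

Data: $x\in X$; $c$ with $|x-c|=3D$.

Step 0: Set $T=X$, $F=f+s|\cdot-c|$, $j=0$.

Step 1: If $j>J$, finish by Proposition 2. Otherwise set $i^*=\min\{j+k,J\}$ and call the subalgorithm with $(F,x,j)$.

Step 2: If a point is returned, move $x$ to it. If instead a call with index $i$ stops with a new trap, adopt that trap and set $j=i+1$. Go to Step 1. □

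In the subalgorithm, "return" ends the current call, whereas "stop" ends all the nested calls.

**Subalgorithm for Step 1**

Data: $(F,x,i)$, where $(T,F,x)$ is a trap and $|x-c|\ge2a_i$.

Step 1: Set $t=\tau$ if $i<i^*$, and $t=k\tau$ if $i=i^*$. Set $\mu=ta_i/4$, $\pi=\pi_{a_i,t}$ and $G=F+\pi$. Cut $T$ into cells by a grid of cubes of diameter $\mu/20$, and choose a representative point in each non-empty cell. Call two cells adjacent if their cubes touch. Let $\Omega$ consist of the cells which meet $\{\pi<\mu\}$ and the cells adjacent to these.

Step 2: If $i=i^*$, evaluate $f$ at all representatives in $\Omega$. If one of them has $F\le F(x)-\mu/2$, return it; if none has, stop with $(\{y\in T:\pi(y)<\mu\},G,x)$.

Step 3: Evaluate $f$ at $M$ representatives drawn independently and uniformly from $\Omega$. Let $x'$ minimize $G$ among these points and $x$. If $\pi(x')\ge\mu$, return $x'$.

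Step 4: Call the subalgorithm with $(G,x',i+1)$, and let $y$ be the point returned. If $\pi(y)\ge\mu$, return $y$.

Step 5: Call a cell of $\Omega$ *low* if $G<G(x')$ at its representative. Explore the connected component of low cells containing $y$. If one of its representatives has $\pi\ge\mu$, return it. Otherwise stop with $(T',G,x'')$, where $T'$ is the union of the component and $x''$ minimizes $G$ among its representatives and $y$. □

The weight is always at most $2\tau(J+1)+k\tau\le s$. Indeed, an increment $k\tau$ is retained only when $j$ advances by $k+1$ or passes $J$.

**Proposition 3**

A point $y$ returned by a call $(F,x,i)$ satisfies $F(y)\le F(x)-\mu_i$. If the call itself stops, it produces a trap whose set is at distance at least $2a_{i+1}$ from its centre. The gap of this trap is less than $\mu_{i+1}$ if $i<i^*$, and at most $4k\mu_{i+1}$ if $i=i^*$. Apart from nested calls, each call makes at most $CM$ evaluations on average.

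*Proof*

The functions $F$ and $G$ vary by at most $\mu/10$ on a cell. The cubes have side greater than $\delta$, so points within $\delta$ of each other lie in equal or adjacent cells.

A point returned in Step 2 gains $\mu/2\ge\mu_i$. If none is returned, then $F>F(x)-\mu$ on all cells of $\Omega$. Hence $G>F(x)=G(x)$ at their points with $\pi\ge\mu$. We obtain a trap with gap at most $\mu=4k\mu_{i+1}$.

A point returned in Steps 3–5 has $G\le F(x)$ and $\pi\ge\mu$, and hence $F\le F(x)-\mu_i$.

Every cell meeting $\{\pi<\mu\}$ lies within $a_i/2$ of $x$. It is therefore at distance at least $2a_{i+1}$ from the centre of $G$. This justifies the nested call and proves the assertion about the centre.

In Step 5 we have $G(y)\le G(x')-\mu/4$, so the cell of $y$ is low. If no point is returned, all cells adjacent to the component belong to $\Omega$. Those outside the component are not low, so on them $G\ge G(x')-\mu/10>G(x'')$. We obtain a trap with gap at most $\mu/10<\mu_{i+1}$.

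By (2.3), the set $\{\pi<\mu\}$ lies in a cylinder of length $a_i/2$ and radius $Ca_i\sqrt t$. Hence $|\Omega|\le Ct^{-(n+1)/2}$. This is at most $CM$ if $i=i^*$, and at most $CM^2$ otherwise. A further uniform sample is strictly lower than $M$ earlier ones with probability at most $1/(M+1)$. The expected number of low cells is therefore at most $CM$, and Step 5 makes at most $3^n$ evaluations for each. □

**Theorem 2**

Algorithm 2 always finds a point satisfying (1.1). Its expected number of evaluations is at most $CL^{(n+7)/4}$.

*Proof*

By Proposition 3, $(T,F,x)$ is always a trap with $\operatorname{dist}(c,T)\ge2a_j$. At most $J+1$ iterations produce a new trap. Each of the others reduces the gap by at least $\mu_j$. There are at most $2D/\mu_0\le CL$ of these with $j=0$. After a stop with $i<i^*$ there are none until the next stop. After a stop with $i=j+k$ there are at most $4k$, and such a stop advances $j$ by $k+1$.

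Thus there are at most $CL$ iterations, each containing at most $k+1$ calls. The final gap is at most $CL\delta$. The expected cost is therefore at most $CLkM$. □

Both algorithms also apply to unconstrained problems. Let $f$ have Lipschitz constant $1$ on $\mathbb R^n$, with $f(x_0)-\inf f\le\Delta$. Start either algorithm at $x_0$ with the objective $(f+\sigma|\cdot-x_0|)/2$, on the ball of radius $2\Delta/\sigma+2\delta$ about $x_0$.

The initial function $F$ is no larger at the output $x$ than at $x_0$, so $|x-x_0|\le2\Delta/\sigma$. Hence $f\ge f(x)-3\sigma\delta$ on the whole $\delta$-ball about $x$. It follows that $f+4\sigma|\cdot-x|$ has an interior minimizer on this ball, at which $f$ has a generalized gradient of norm at most $4\sigma$. For fixed $n$ and $\sigma$, the factor $\Delta/\delta$ in [4,5] can thus be replaced by a power of its logarithm.

## 4. FROM MAZES TO LOWER BOUNDS

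We build a function from nested valleys. Each valley is replaced by a hidden system of slightly steeper ones. Such a system cannot descend for ever, so it must contain a part which rises. A local minimizer will have to lie in this rising part at many different scales.

We first describe one scale. Give $\mathbb R\times\mathbb R^q$ the maximum norm $\|\cdot\|$, and call the first coordinate $t$ of a point $(t,z)$ its *abscissa*. Let $R$ be a large power of two. A *ditch* is a segment, directed by increasing $t$, together with an affine *depth* $h$. Its *rate* is $dh/dt$. For a set $E$ of ditches, let

$$H_E(p)\triangleq\sup\{h(p')-R^2\|p-p'\|\}, \tag{4.1}$$

where $p'$ ranges over the non-final points of ditches of $E$ having the same abscissa as $p$.

A ditch is *drained* by $E$ if $H_E\ge h$ at its final point. It is *buried* by $E$ *with radius* $r$ if, for each of its points $p$, we have $H_E\ge h(p)-Rr$ on the ball of radius $r$ about $p$. Both notions are preserved by translations, by shifts of all depths, and by scaling positions, depths and radii together.

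A *maze* with parameters $(R,V,\varepsilon,\beta)$, where $V\ge1$, is a random finite set of labelled ditches, repeated periodically in $t$. Each label $e$ has a non-random radius $r_e\in[2V\varepsilon,\infty]$. A *probe* at $y$ reports every ditch at distance less than $2r_e$ from $y$. We require the following.

(M1) The period, and the abscissae and depths of all endpoints, are non-random multiples of $\varepsilon$. The period, the number of labels, and the coordinates and depths in one period are at most $1/\varepsilon$ in absolute value. Along every ditch, $\|dz/dt\|\le V$.

(M2) All ditches have rate $1$, except for one *return ditch* in each period. Its rate is an integer in $[-V,0]$. On any interval of abscissae of positive length which it shares with another ditch, their depths differ by at least $1$.

(M3) Each ditch is drained by ditches of its own period or the next. If $r_e<\infty$, it is buried with radius $r_e$ by ditches of its own period.

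(M4) There are two coupled copies $E,E'$ of the maze and a random set $\Lambda$ of labels, containing that of the return ditch, with three properties. The triples $(E,E',\Lambda)$ and $(E',E,\Lambda)$ have the same law. Ditches with labels outside $\Lambda$ coincide in $E$ and $E'$. Given any value of $E$ and any $y$, a probe of $E'$ at $y$ reports a label in $\Lambda$ with probability at most $\beta$.

**Proposition 4**

If an adaptive strategy makes $P$ probes, the probability that a return ditch is reported is at most $2\beta\,\mathbb E[P]$.

*Proof*

Fix the internal randomness of the strategy. Its runs on $E$ and $E'$ agree up to the first probe at which either maze reports a label in $\Lambda$. By symmetry, this probe is as likely to report such a label in $E$ as in $E'$. The probes of the run on $E$ are determined by $E$, so the latter event has probability at most $\beta\,\mathbb E[P]$. A return ditch is reported only if one of the two events occurs. □

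Suppose now that, for some constant $A$, mazes exist for all large $R$ with

$$V\le A\log R,\qquad \varepsilon\ge R^{-A},\qquad\beta\ge R^{-A}. \tag{4.2}$$

Let $X$ be a ball, let $\sigma\le1/100$, and let $L$ be large. Take for $R$ the largest power of two not exceeding $\sqrt L/(\log L)^2$. Let $Q$ be a sufficiently high fixed power of $R$. With new meanings for $J$ and $\tau$, put

$$J=\Big\lfloor\frac L{C\log L}\Big\rfloor,\qquad\tau=\frac{32\sigma}J,\qquad\theta=2R\tau,\qquad I=\Big\lceil\frac J{16(V+2)}\Big\rceil,$$

$$\ell_0=D/4,\qquad b_j=\ell_j/Q,\qquad u_j=b_j/Q,\qquad\ell_{j+1}=\varepsilon u_j.$$

Here $C$ is chosen so that $b_J\ge\delta$. For large $L$ we have $q\theta^2V^2\le\tau$. The numbers $J,1/\tau,1/\varepsilon,1/\beta,V$ are bounded by fixed powers of $R$, and we use without comment that $Q$ dominates the products of them which occur.

A *node* $S$ of level $j$ is a directed segment in $\mathbb R^n$ of length between $\ell_j$ and $2\ell_j$. It carries an affine function $\varphi_S$ with gradient $-\gamma_Se_S$, where $e_S$ is its direction. We call $\gamma_S$ its *slope*. The two *roots*, of level $0$, are the two orientations of a segment of length $\ell_0$ centred in $X$. On each root, $\varphi_S$ rises from $0$ to $\tau\ell_0/4$.

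To define the children of $S$, take an independent maze and an independent *offset* $o$, uniform in the ball of radius $b_j$ in $e_S^\perp$. Identify $e_S^\perp$ with $\mathbb R^q$, and place the maze by the map

$$(t,z)\mapsto(\text{initial point of }S)+o+u_j(te_S+\theta z).$$

Keep those whole periods which project into $S$. Cut their ditches into *pieces* at the abscissae in $\varepsilon\mathbb Z$. On a piece which begins at abscissa $t_0$ and has the $i$-th label, prescribe the values

$$\varphi_S-4b_j-\tau u_j\tilde h,\qquad \tilde h\triangleq h+i\varepsilon^2/4-(t-t_0)/2. \tag{4.3}$$

These pieces are the children of $S$. Note that $-\varepsilon/2\le\tilde h-h\le\varepsilon/4$. A node is left childless if its level is $J$, or if it and its ancestors include $I$ pieces of return ditches.

A piece has length between $\ell_{j+1}$ and $(1+\tau/2)\ell_{j+1}$. If its ditch has rate $\kappa$ and $|\gamma_S|\le1/4$, its slope is therefore within $\tau/4$ of $\gamma_S+\tau(\kappa-\frac12)$. Thus the slope increases by between $\tau/4$ and $3\tau/4$ at an ordinary piece, and decreases by at most $(V+1)\tau$ at a return piece. By induction, $|\gamma_S|\le1/4$ for all nodes. A node of level $J$ with fewer than $I$ return pieces in its ancestry has

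$$\gamma_S\ge\tau J/8=4\sigma. \tag{4.4}$$

For a node of level $j$, let $\chi_j(r)\triangleq\max\{r/2,\,r-10b_j\}$ and

$$\psi_S(y)\triangleq\min_{p\in S}\{\varphi_S(p)+\chi_j(|y-p|)\},\qquad g_S(y)\triangleq\min_{p\in S}\{\varphi_S(p)+|y-p|\}.$$

Let $f_S$ be the minimum of $\psi_{S'}$ over $S$ and its descendants. Let $f$ be the minimum of $f_S$ over the two roots. All nodes lie in $X$, and $f$ has Lipschitz constant $1$. The *zone* of $S$ is the set of points within $20b_j$ of $S$.

**Proposition 5**

Let $S$ be a node of level $j$.

(i) We have $g_S-10b_j\le f_S\le g_S$. Outside the zone of $S$, $f_S=\psi_S<f_{S'}$ for every child $S'$.

(ii) If $S$ has children, then $f\le\varphi_S-b_j$ on $S$.

(iii) At the final point of $S$, $f\le\varphi_S-\tau\ell_j/4$.

(iv) If $x$ satisfies (1.1) and $f(x)=\psi_S(x)$, then $S$ and its ancestors include $I$ return pieces.

*Proof*

Each point of a child is within $2b_j$ of its projection on $S$, and its value is within $b_j/10$ of $\varphi_S-4b_j$. Hence $g_{S'}\ge g_S-7b_j$. Induction from the childless nodes gives $f_{S'}\ge g_S-8b_j$. Since $g_S-10b_j\le\psi_S\le g_S$, with equality on the left outside the zone, (i) follows. Each point of $S$ is within $2b_j$ of a point of a child, which gives (ii).

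We prove (iii) by induction from the roots, where it is clear. At the final point of a piece, $\tilde h\le h-\varepsilon/4$, whereas $\tilde h\ge h$ at an initial point. Also, a displacement of norm $d$ in the coordinate $z$ has Euclidean length at most

$$\sqrt q\,\theta u_jd\le\tau u_jR^2d. \tag{4.5}$$

The next piece of the same ditch, or a piece of the draining ditch, therefore supplies the required decrease $\tau u_j\varepsilon/4=\tau\ell_{j+1}/4$. The draining ditch can be missing only in the last period kept. In that case the point is within $2b_j$ of the final point of the parent, and (iii) for the parent gives the result because $\tau\ell_j=\tau Qb_j$.

For (iv), let $p\in S$ attain $\psi_S(x)$. If $|x-p|\ge\delta/2$, a step of length $\delta/2$ towards $p$ reduces $f$ by at least $\delta/4$, contrary to (1.1). Hence $|x-p|<\delta/2$, and $f(p)\ge\varphi_S(p)-\delta/2$. By (ii), $S$ is childless. By (iii), $p$ is more than $\delta/2$ from its final point. Consequently

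$$f(p+\delta e_S/2)\le f(x)-\gamma_S\delta/2.$$

Now (1.1) gives $\gamma_S\le2\sigma$, and (4.4) completes the proof. □

The next result shows that $f$ can be evaluated by probes.

**Proposition 6**

Let $S'$ and $S''$ be distinct children of a node $S$ of level $j$.

(i) Suppose that $\|y-y_0\|\le2V\varepsilon$ in the coordinates of the maze of $S$. If a probe at $y_0$ does not report the ditch of $S'$, then $f_{S'}(y)>f_S(y)$.

(ii) If $y$ lies in the zones of both children and $g_{S'}(y)\le g_{S''}(y)$, then $f_{S'}(y)<f_{S''}(y)$.

*Proof*

(i) Let $r$ be the radius of the ditch, and let $p\in S'$ attain $g_{S'}(y)$. Then $\|y-p\|\ge r$. Choose $p'\in[p,y]$ with $\|p-p'\|=r$. Since the ditch is buried, some child contains a point $p''$ with the abscissa of $p'$ and

$$h(p'')-R^2\|p'-p''\|\ge h(p)-Rr.$$

We have $|p-p'|\ge\theta u_jr$ and $|\gamma_S|\le1/4$. Using $p''$ to bound $f_S(y)$, we obtain from (4.3) and (4.5)

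$$f_S(y)\le g_{S'}(y)-\tfrac34\theta u_jr+\tau u_j\big(Rr+\tfrac34\varepsilon\big)\le g_{S'}(y)-\tau u_j\varepsilon.$$

Since $\tau u_j\varepsilon>10b_{j+1}$, Proposition 5(i) gives the result.

(ii) The abscissa of $y$ is within $20\varepsilon/Q$ of the intervals of both pieces. These intervals are therefore equal or adjacent. If they are equal, (M1), (M2) and (4.3) show that the two functions $\tilde h$ differ by at least $\varepsilon^2/4$ there. If they are adjacent, the values of $\tilde h$ modulo $\varepsilon$ at the common abscissa lie in $[0,\varepsilon/4]$ and $[\varepsilon/2,3\varepsilon/4]$ respectively.

In either case the affine extensions of (4.3) differ at $y$ by at least $\tau u_j\varepsilon^2/5$. Each of $g_{S'}(y)$ and $g_{S''}(y)$ exceeds its extension by between $0$ and $30b_{j+1}$. Hence $g_{S''}(y)-g_{S'}(y)>10b_{j+1}$, and Proposition 5(i) applies. □

**Theorem 3**

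Assume (4.2), let $X$ be a ball, and let $\sigma\le1/100$. For large $L$, a randomized algorithm which achieves (1.1) with probability at least $1/2$ for every $f$ needs at least $L/(C\beta V\log L)$ evaluations. This remains true if an evaluation reveals the germ of $f$ at the point.

*Proof*

Run the algorithm on the random function constructed above. Count its output as a further evaluation, and let $N$ bound the total. We may assume $N\le J/\beta$.

We simulate the run, consulting the mazes only through probes. A node is *opened* when its offset is first inspected. For each root we compute $f_S$ near a requested point $y$ by the following recursion.

(a) If $S$ is childless or $y$ is outside its zone, then $f_S=\psi_S$ near $y$.

(b) Otherwise open $S$, unless it is already open. If $y$ is in the zone of an open child, use the report stored with that child. If not, probe the maze of $S$ at $y$.

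(c) Among the reported children whose zones contain $y$, if there are any, let $S^*$ have the least $g_{S^*}(y)$, and pass to $S^*$. If $S^*$ is about to be opened, first store with it the report of a probe of the maze of $S$ at $y$.

The zone of a child has diameter at most $2V\varepsilon$ in the coordinates of the maze. By Propositions 5(i) and 6, $f_S$ is therefore equal near $y$ to the minimum of $\psi_S$, the functions $\psi_{S'}$ of the reported children, and $f_{S^*}$ if $S^*$ exists. Thus the simulation is correct.

Abandon the simulation if a node of level $j$ is opened by a point within $b_j/\sqrt Q$ of the axis $z=0$ of its maze. The offset is independent of the past, so this has probability at most $Q^{-1/2}$ at each opening. Otherwise the point lies in the zone of no child of the new node, and the recursion ends there.

For each evaluation and each root, probes are therefore made only at the newly opened node and at the last previously open node visited. There are at most $4N$ probes in all. The probability of abandonment is at most $2NQ^{-1/2}\le1/8$.

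Call a node *broken* if a probe of its maze reports a return ditch. Index potential nodes by their positions in the tree. Apply Proposition 4 to each, holding all other randomness fixed, and sum. The expected number of broken nodes is at most $8\beta N$.

Suppose the simulation is completed and the output $x$ satisfies (1.1). Choose $S$ with $f(x)=\psi_S(x)$. By Propositions 5(i) and 6, the recursion at $x$ visits every proper ancestor of $S$, and at each of them the next node towards $S$ is reported. By Proposition 5(iv), at least $I$ nodes are broken. Hence

$$\tfrac12\le\tfrac18+8\beta N/I,$$

which proves the theorem. □

## 5. CONSTRUCTION OF THE MAZES

A *lock* of size $\ell$, lift $\lambda$ and bound $B$, all positive integers, is a finite set of ditches of rate $1$ in $[0,\ell]\times[-\ell,\ell]^q$, with depths in $[-B\ell,B\ell]$. One ditch begins at the origin, called the *entry*, with depth $0$. One ditch ends at a point of abscissa $\ell$, called the *exit*. Every ditch except this last one is drained within the lock or ends at depth at most $-\lambda\ell$.

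The *funnel* of the lock consists of the ditches from the points of

$$\{-\ell\}\times\big(\ell R^{-2}\mathbb Z^q\cap[-10\ell,10\ell]^q\big)$$

to the point $(4\ell,0)$, with depth $t+\ell-\lambda\ell$. For the funnel, (4.1) gives

$$H(t,z)\ge t-\lambda\ell\quad\text{on }[-\ell,3\ell]\times[-2\ell,2\ell]^q.$$

It therefore drains the ditches which end at depth at most $-\lambda\ell$. It also buries every ditch in $[0,2\ell]\times[-\ell,\ell]^q$ of depth at most $B\ell$, with radius

$$r=(B+\lambda+1)\ell/R. \tag{5.1}$$

A lock and its funnel form a *block*. In forming a block, we assign the radius (5.1) to those ditches of the lock which do not yet have one.

A block of lift $7$ is completed to one period of a maze as follows. Cut the funnel at $t=2\ell$ and deepen its second part by $2\ell$. Add a return ditch parallel to the $t$-axis, from the exit to the abscissa $2\ell$, with depth decreasing from $B\ell$ to $-3\ell$. Give it the radius (5.1), and give this outer funnel infinite radii. Repeat with period $4\ell$.

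The return ditch lies at least $\ell$ deeper than the first part of the funnel and is drained by the second. The funnel ends at the next entry, with depth $0$. Thus (M2) and (M3) hold if $V\ge B+3$.

In both constructions below, the abscissae and depths are non-random and have a common denominator polynomial in $R$. The number of ditches, all coordinates and depths, and the reciprocals of the radii are also polynomially bounded. Hence a suitable $\varepsilon\ge R^{-A}$ exists. It remains to bound $\|dz/dt\|$ and verify (M4).

**Proposition 7**

For $n\ge2$ there are mazes satisfying (4.2) with $V=2\log_2R$ and $\beta=C(\log R)^2/R$.

*Proof*

For $1\le i\le\log_2R$, let $\xi_i:[0,1]\to\mathbb R^q$ be piecewise affine with knots in $2^{-i}\mathbb Z$. Let $\xi_i(0)=0$, and let all other knot values be independent and uniform in $[-2^{-i},2^{-i}]^q$. The graph of $z=\sum\xi_i$, with depth $t$, is a lock of $R$ ditches with $\ell=B=1$ and $\lambda=7$. It has $\|dz/dt\|\le V$ and $r=9/R$.

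Choose $t_0$ uniformly among the multiples of $1/R$ in $[0,\frac12)$. Obtain $z'$, and hence $E'$, by resampling $\xi_i$ at all knots not less than $t_0+2^{-i}$. Let $\Lambda$ consist of the return ditch and the ditches of the lock to the right of $t_0$. The first two properties in (M4) are clear.

A probe at $y=(t_y,z_y)$ can report such ditches from only one period, which we take to be the original one. Let $t^*$ be the point of $[0,1]$ nearest to $t_y$. A report from $\Lambda$ implies

$$t^*\ge t_0-2r,\qquad\|z'(t^*)-z_y\|\le2(V+1)r.$$

If $t^*-t_0\ge2/R$, choose $i$ with $2^{1-i}\le t^*-t_0<2^{2-i}$. Both knots of $\xi_i$ enclosing $t^*$ are resampled, and one has coefficient at least $1/2$ in $\xi_i(t^*)$. The second inequality therefore has probability at most $CVr/(t^*-t_0)$. Only $C$ other values of $t_0$ satisfy the first inequality. Averaging over $t_0$ gives the bound $CV\log R/R$. □

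A single hidden path can be traced with about $R$ probes in any dimension. To prevent this we use channels which appear to rise, because all their drainage escapes through hidden locks.

A *ramp* is a row of identical blocks, each translated by $4\ell$ and made shallower by $(\lambda-5)\ell$ relative to its predecessor. Every funnel except the last is then drained by the next lock. The entry depths decrease at the rate $(\lambda-5)/4$.

**Proposition 8**

For $n\ge3$ and every $\eta>0$ there are mazes satisfying (4.2) with $V$ constant and $\beta=R^{-q/2+\eta}$.

*Proof*

Fix a small $\alpha>0$, and put

$$\nu=\lceil R^\alpha\rceil,\qquad\ell=3\nu,\qquad\omega=1/\lceil\sqrt R\,\rceil,\qquad w=\omega/(4\ell).$$

We construct locks of size $\ell$, of any fixed lift $\lambda$, and of *order* $d=0,1,\dots$. Constants may depend on $d$ and $\lambda$. Each lock is determined by a list of $m_d$ independent variables, uniform in $[-\frac12,\frac12]^q$. The $z$-coordinate of its exit is the last variable plus a constant.

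The lock of order $0$ is one ditch from the origin to $(\ell,v)$, with list $(v)$.

For order $d$, let $\Gamma=3\lambda+2$. Take $\nu$ independent locks of order $d-1$ and lift $4\Gamma+5$, with lists $W_1,\dots,W_\nu$. The new list is

$$(v_1,W_1,v_2,W_2,\dots,v_\nu,W_\nu,v_{\nu+1}),$$

so $m_d\ge\nu^d$. Put $z_i=(2i,0,\dots,0)+v_i$. The new lock has four kinds of parts.

(a) For $1\le i\le\nu$, a ramp is made from copies of the $i$-th smaller block, scaled by $w$. Its entries are the points $(t,z_i)$ with $t\in\omega\mathbb Z$ and $i\le t<i+2\nu-1$. They have depths $2i-\Gamma(t-i)$.

(b) An entry ditch joins the origin, at depth $0$, to $(1,z_1)$.

(c) A *feed* joins the exit of the copy entered at $(t,z_i)$ to the point $(t+1,z_{i+1})$. Its final depth is $2i+2-\Gamma(t-i)$.

(d) An exit ditch joins $(\nu+1,z_{\nu+1})$, at depth $2\nu+2$, to $(\ell,z_{\nu+1})$.

Depths within a scaled block differ from its entry depth by at most $C\omega\le1$. Hence each feed drains the exit at which it begins. The feeds and the entry ditch are drained at entries of the ramps or by the exit ditch. The last funnel of a ramp ends at depth at most $2\nu-\Gamma\nu=-\lambda\ell$. We therefore have a lock with $B=\Gamma$ and $\|dz/dt\|\le4$. Its radius (5.1) satisfies $r\le C\nu/R\le w$.

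Choose $m$ uniformly from $\{0,\dots,m_d-1\}$, and resample all variables after the $m$-th. Let $\Lambda$ consist of the ditches which depend on a resampled variable. The first two properties in (M4) hold.

For a given original list and point $y$, sum over $m$ the probability that a probe of the resampled lock at $y$ reports a label in $\Lambda$. Let $P_d$ be the supremum of this sum. Then $P_0\le1$. For $d\ge1$ there are four contributions.

First, suppose $v_i$ is resampled. The $i$-th ramp, or the exit ditch if $i=\nu+1$, can be reported only if $z_i$ falls within $5\omega$ of the $z$-coordinate of $y$. For each $m$ this contributes at most $C\nu\omega^q$.

Secondly, suppose the last variable $\zeta$ of $W_i$ is resampled. Then so is $v_{i+1}$. At the fraction $\kappa$ of its length, a feed from ramp $i$ has $z$-coordinate

$$(1-\kappa)w\zeta+\kappa v_{i+1}$$

plus terms independent of these two variables. Take $\kappa$ at the abscissa of the feed nearest to that of $y$. The feed is then reported with probability at most $(Cr/\max\{w,\kappa\})^q$. Successive feeds begin $\omega\ge w$ apart, and only those whose abscissae come within $2r$ of that of $y$ matter. Since $q\ge2$, their probabilities sum to at most $C(r/w)^q$. For each $m$ this contributes at most $C\nu(r/w)^q$.

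Thirdly, for each $i$ there is just one $m$ for which $\zeta$ is retained and $v_{i+1}$ is resampled. The entry ditch belongs to $\Lambda$ only when $m=0$. These cases contribute at most $\nu+1$ in all.

Finally, suppose $v_i$ is retained but some variable of $W_i$ is resampled. Within ramp $i$, only ditches of the smaller locks then belong to $\Lambda$. The ramps occupy separated regions whatever the $v_i$ may be, and the copies in one ramp are separated in abscissa. Thus $y$ determines at most one ramp and one copy which can be reported. The total contribution is at most $P_{d-1}$.

We conclude that

$$P_d\le P_{d-1}+\nu+1+Cm_d\,\nu\big(\omega^q+(r/w)^q\big).$$

Take $\lambda=7$ and complete the block to a maze. The return ditch depends on the last variable, so it always belongs to $\Lambda$. It is reported with probability at most $(4r)^q$. Since $r/w\le C\nu^2R^{-1/2}$, the probability in (M4) is at most

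$$P_d/m_d+(4r)^q\le C\big(\nu^{1-d}+\nu^{2q+1}R^{-q/2}\big).$$

Choose $\alpha<\min\{1/4,\eta/(2q+1)\}$, and then $d\ge1+q/(2\alpha)$. For large $R$ the last expression is at most $R^{-q/2+\eta}$. □

We can now establish the lower bounds.

**Theorem 4**

Fix $n\ge2$, $\sigma\le1/100$ and $\eta>0$, and let $X$ be a ball. For all sufficiently large $L$, a randomized algorithm which achieves (1.1) with probability at least $1/2$ for every $f$ needs at least

$$\max\Big\{\frac{L^{3/2}}{C(\log L)^6},\ L^{(n+3)/4-\eta}\Big\}$$

evaluations, even if each evaluation reveals the germ of $f$.

*Proof*

In Theorem 3, $R$ is of order $\sqrt L/(\log L)^2$. Proposition 7 gives the first bound. Proposition 8 gives the second for $n\ge3$, since $1+q/4=(n+3)/4$. For $n=2$ the second follows from the first. □

Theorems 1 and 4 give (1.2). Stopping Algorithm 2 at twice the bound of Theorem 2 gives the upper bound in (1.3).

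## 6. CONCLUSIONS

In fixed dimension and at fixed $\sigma$, the local problem proposed in [1] is exponentially cheaper than the global one, and no semi-smoothness is needed to obtain the saving. For small $\sigma$ it is nevertheless more expensive than bisection, already in the plane. There, neither randomization nor derivatives can improve on Algorithm 1 by more than a power of $\log L$.

We have not determined the exact exponent for $n\ge3$. Our bounds place it between $(n+3)/4$ and $\min\{(n+1)/2,(n+7)/4\}$, an interval of length at most one. The bound for Algorithm 2 is the better of the two when $n\ge6$. The constants grow rapidly with $n$, as the results of [6] require. Finally, our lower bounds concern condition (1.1), and leave open whether Goldstein stationarity is cheaper.
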